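# Correcting attenuation without increasing risk in a linear regression model with measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slope estimation in a normal linear regression model whose $k$ regressors are observed only through replicated noisy measurements. The least squares estimator is inconsistent there, and we ask whether a consistent estimator can have a mean square error that never exceeds that of least squares. Such an estimator is shown to exist if and only if $k\ge2$. For $k=1$ and normal latent values, every dominating estimator is exponentially close to least squares and keeps all of its attenuation. For $k\ge2$, we construct an estimator that dominates least squares exactly over the whole parameter space, is consistent, and is asymptotically equivalent to the method of moments estimator at every nonzero slope. For $k\ge2$ the local minimax rate among dominating estimators is $(\log n)/n$.

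*AMS subject classifications:* Primary 62C15; secondary 62F10, 62J05.

*Key words and phrases:* Attenuation, errors-in-variables model, functional relationship, inadmissibility, Lie bracket, mean square error, repeated measurement.

## 1 Introduction

When regressors are measured with error, the least squares (LS) slope converges to an attenuated value. Replicated measurements make it possible to remove this bias by the method of moments or by maximum likelihood; see Amemiya and Fuller (1984) and Fuller (1987). The corrected estimators are more variable, and the usual ones have infinite mean square error (MSE). Whether to correct is therefore commonly presented as a trade-off between bias and variance (Carroll et al. (2006)).

Exact results have treated the two sides separately. Kubokawa and Robert (1994) reduced the MSE of the classical estimator in linear calibration. For simple regression with measurement error, Tsukuma (2018) reduced the bias of LS by expanding it and reduced its MSE by truncating it, and pointed out that no exact result combined the two aims. For two-stage least squares, Spiess (2017) obtained a uniform bias reduction and Andrews and Mikusheva (2026) a uniform MSE reduction. The truncation rules that dominate LS act only when its denominator is very small, so they leave the attenuation in place.

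This paper determines when an estimator that is never worse than LS can be consistent. For $i=1,\dots,n$ and $j=1,\dots,r$, with $r\ge2$, we observe
$$
Y_i=\alpha+\beta^\top x_i+\delta_i,\qquad X_{ij}=x_i+\varepsilon_{ij}. \tag{1.1}
$$
The $x_i\in\mathbb R^k$ are fixed latent vectors. The errors $\delta_i\sim N(0,\tau^2)$ and $\varepsilon_{ij}\sim N_k(0,r\Sigma)$ are independent. All parameters are unknown, and the loss is $\|\hat\beta-\beta\|^2$. Our main result, Theorem 4.3, is the following dichotomy.

> *There is a consistent estimator of $\beta$ whose MSE is at most that of LS, for every sample size and every parameter value, if and only if $k\ge2$.*

The critical dimension is two, and the mechanism differs from the Stein effect. A prior makes LS a Bayes rule if it is invariant under $k$ particular vector fields. For $k=1$, an integral curve carries a prior that is invariant up to an exponentially small boundary term. For $k\ge2$ the invariance equations are incompatible. We turn this incompatibility into a risk reduction of polynomial size at every parameter value, and use it to pay for a gradual switch from LS to the method of moments.

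Several tools are borrowed. The argument for $k=1$ adapts that of Karlin (1958), which Ralescu and Ralescu (1981) extended to ratio estimators. For the link between admissibility and differential equations for priors, see Hartigan (2010). Inverting an underdetermined differential operator by another differential operator is an idea of Gromov (1986, Section 2.3.8), used in control theory by Coron and Lissy (2014).

Section 2 reduces the problem and gives two lemmas. Section 3 treats $k=1$ and Section 4 treats $k\ge2$. Section 5 contains remarks, and the Appendix proves the algebraic identity on which Section 4 rests.

## 2 Reduction of the estimation problem

Throughout, $k$ and $r$ are fixed. The letters $c,C$ denote positive constants independent of $n$. We write $f\asymp g$ if $cg\le f\le Cg$.

### 2.1 Canonical model

Put $p=n-1$ and $m=n(r-1)$. Average the replicates and apply an orthogonal transformation that separates the sample means. Model (1.1) then reduces to the independent sufficient statistics
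$$
\begin{aligned}
&U\sim N_{p\times k}(\xi,I_p\otimes\Sigma),&& Z\sim N_p(\xi\beta,\tau^2I_p),\\
&S\sim W_k(m,\Sigma),&&(U_0,Z_0)\sim N_{k+1}(\mu,\operatorname{diag}(\Sigma,\tau^2)).
\end{aligned}\tag{2.1}
$$
Here $\mu$ is unrestricted, and $\Psi=\xi^\top\xi/p$ is the sample covariance matrix of the $x_i$, assumed positive definite. Expectation in this functional model is written $E$.

Let $A=p^{-1}(U,Z)^\top(U,Z)$, $B=S/m$ and $T=\operatorname{diag}(A,B)$. Matrices of order $k+1$ are partitioned into blocks of orders $k$ and $1$. The LS and method of moments estimators are
$$
t=\hat\beta^{LS}=A_{11}^{-1}A_{12},\qquad \hat\beta^{MM}=(A_{11}-B)^{-1}A_{12}.
$$
The mean of $T$ is
$$
\theta=\operatorname{diag}(\Omega,\Sigma),\qquad
\Omega=\begin{pmatrix}\Psi+\Sigma&\Psi\beta\\ \beta^\top\Psi&\beta^\top\Psi\beta+\tau^2\end{pmatrix}.
$$
We identify $\theta$ with $(\beta,\Psi,\Sigma,\tau^2)$. It ranges over an open subset $\Theta$ of the cone $\mathcal C$ of positive definite block diagonal matrices. Define
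$$
H=(\Psi+\Sigma)^{-1},\quad P=I-H\Sigma,\quad \gamma=P\beta,\quad y=\beta-\gamma=H\Sigma\beta,\quad v=\tau^2+\gamma^\top\Sigma\beta .
$$
Thus $P$ is the reliability matrix and $\gamma$ is the attenuated slope. Finally, put
$$
L=\Sigma^{-1},\qquad K=\Omega^{-1}=\begin{pmatrix}H+\gamma\gamma^\top/v&-\gamma/v\\-\gamma^\top/v&1/v\end{pmatrix}. \tag{2.2}
$$

The *structural model* is obtained by drawing the rows of $\xi$ independently from $N_k(0,\Psi)$. Its expectation is written $E^{\rm s}$, and in it $pA\sim W_{k+1}(p,\Omega)$.

For a function of $T$, the functional expectation is a continuous function of $\xi^\top\xi/p$, and the structural expectation is its Wishart average. By completeness of the Wishart family, the structural expectations determine the functional ones.

### 2.2 The class of dominating estimators

Let $\mathcal D_n$ consist of all estimators, possibly randomized, such that ${\rm MSE}(\hat\beta)\le{\rm MSE}(t)$ for every $(\beta,\xi,\Sigma,\tau^2,\mu)$. For a statistic $d$,
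$$
{\rm MSE}(t+d)-{\rm MSE}(t)=E\|d\|^2-2G(d),\qquad G(d)=E[d^\top(\beta-t)]. \tag{2.3}
$$
We write $G^{\rm s}(d)$ for the structural version of $G(d)$. A sequence of estimators is *consistent* if it tends to $\beta$ in probability whenever the sample covariance matrix of the $x_i$ has a positive definite limit.

### 2.3 Auxiliary lemmas

**Lemma 2.1.** *Let $\rho\ge1$ be the smallest number with $\rho^{-1}\theta\preceq T\preceq\rho\theta$. For each $a>0$ and all large $n$, both $E\rho^a$ and $E^{\rm s}\rho^a$ are bounded uniformly in $n$ and in all parameters.*

**Proof.** For central Wishart matrices this follows from invariance and the usual moment formulas, so only the noncentral block $A$ needs attention. After a linear transformation, $(U,Z)=\Xi+N$ with $N$ standard normal and $p\Omega=\Xi^\top\Xi+pI$. Then $A\preceq2\max\{1,\|N\|^2/p\}\,\Omega$.

For the lower bound, rotate so that only the first $k+1$ rows of $\Xi$ can be nonzero. Let $N_1$ denote these rows of $N$. Let $\lambda$ be the least eigenvalue of the central Wishart matrix formed from the other rows. With $\epsilon=\min\{1,\lambda/(2\|N_1\|^2)\}$,
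$$
pA\succeq\epsilon\left(\tfrac12\Xi^\top\Xi-N_1^\top N_1\right)+\lambda I\succeq\tfrac12\min\{\epsilon,\lambda/p\}\,p\Omega .
$$
Each moment of $\|N\|^2/p$, $p/\lambda$ and $1/\epsilon$ is bounded for large $n$. ∎

The next lemma is a quantitative form of unbiased estimation by Laplace inversion (Washio et al. (1956)). For $J\succ0$ and real symmetric $F$, write
$$
J[F]=J^{1/2}(I+iF)J^{1/2},\qquad \Lambda(J)=\operatorname{tr}J+\operatorname{tr}J^{-1}.
$$

**Lemma 2.2.** *Let $W$ be block diagonal, with independent blocks of fixed orders such that $n_lW_l\sim W(n_l,J_l^{-1})$ and $n_l\ge p$. Put $J=\operatorname{diag}(J_l)$. For large $n$ there is a complex measure $\nu_n$ of total mass one on the real symmetric block diagonal matrices with the following properties.*

(i) *For every $a\ge0$,*
$$
\int(1+\|F\|)^a|\nu_n|(dF)=O(1),\qquad\int\|F\|(1+\|F\|)^a|\nu_n|(dF)=O(n^{-1/2}).
$$

(ii) *Suppose $f$ is holomorphic on $\{\operatorname{Re}J\succ0\}$ and $|f(J[F])|\le {\rm const}\cdot\Lambda(J)^a(1+\|F\|)^a$. Then, for $n\ge n_0(a)$,*
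$$
f^*(W)=\int f(W^{-1}[F])\,\nu_n(dF)
$$
*is an unbiased estimator of $f(J)$.*

**Proof.** Let $\nu_n$ have density proportional to $\prod_l e^{in_l\operatorname{tr}F_l/2}\det(I+iF_l)^{-n_l/2}$. After the substitution $F_l\to F_l/\sqrt{n_l}$, this product tends to $e^{-\operatorname{tr}F^2/4}$. Its modulus is at most $\prod_l(1+\operatorname{tr}F_l^2/n_l)^{-n_l/4}$, which decreases in each $n_l$. Dominated convergence gives (i).

For (ii), consider the Laplace inversion integral of $f(J)\prod_l(\det J_l)^{-n_l/2}$, with kernel $\exp\{\sum_l n_l\operatorname{tr}(J_lW_l)/2\}$, over a plane $\operatorname{Re}J=J_0$. It converges absolutely for large $n$, and by Cauchy's theorem it does not depend on $J_0$. If $W$ is not positive semidefinite, sending $J_0$ to infinity along a suitable ray shows that it vanishes.

For $W\succ0$, take $J_0=W^{-1}$. The integral then equals $f^*(W)$ times the corresponding integral for $f\equiv1$, which is the parameter-free factor of the Wishart density. Since $|f^*|\le{\rm const}\cdot\Lambda^a$ is integrable, Fourier inversion gives $Ef^*(W)=f(J)$. ∎

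We shall use the following elementary facts with this lemma. If $J'\succeq0$, then
$$
J[F]+J'=(J+J')[F']\quad\text{for a real symmetric }F'\text{ with }\|F'\|\le\|F\|. \tag{2.4}
$$
Similarly, a diagonal entry of $J[F]$ is that of $J$ multiplied by $1+if$, where $f$ is real and $|f|\le\|F\|$. Also $|\det(I+iF')|\ge1$.

## 3 One regressor: attenuation persists

Let $k=1$ and write $\Psi=\psi$ and $\Sigma=\sigma^2$. With the reliability ratio $\kappa=\psi/(\psi+\sigma^2)$, define
$$
\mathcal I(\theta)=\frac{\kappa\tau^2}{2(\tau^2+\kappa\beta^2\sigma^2)}>0 .
$$

**Theorem 3.1.** *Let $k=1$. For every $\theta\in\Theta$ there is a constant $C(\theta)$ such that the following hold for all $p\ge5$ and all $\hat\beta\in\mathcal D_n$.*

(i) *If the $x_i$ are an independent sample from a normal distribution with variance $\psi$, then*
$$
E^{\rm s}(\hat\beta-\hat\beta^{LS})^2\le C(\theta)\,e^{-p\,\mathcal I(\theta)} .
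$$

(ii) *In the functional model, for every $\mu$, the average of $E(\hat\beta-\hat\beta^{LS})^2$ over the sphere $\|\xi\|^2=p\psi$ is at most $C(\theta)\sqrt p\,e^{-p\,\mathcal I(\theta)}$.*

**Proof.** Put $d=\hat\beta-t$. By (2.3), $Ed^2\le2G(d)$, and so $Ed^2\le4\,{\rm MSE}(t)$. We may therefore assume that $p$ is large.

Rescale the data so that $\sigma^2=v=1$ at the given point. The points of $\Theta$ with $\sigma^2=v=1$ are the pairs $(H,\gamma)$ with $0<H<1-\gamma^2$. For them, $\beta=\gamma/(1-H)$ and $\tau^2=1-\gamma^2/(1-H)$. If the given point is $(H_0,\gamma_0)$, then $2\mathcal I=1-H_0-\gamma_0^2$.

We first dispose of the sample means. Let $\mu_0$ be the mean of $(U_0,Z_0)$ in the distribution considered in (i) or (ii). At each point $(H,\gamma)$, give $\mu$ the prior $N_2(\mu_0,c_0I-\operatorname{diag}(1,\tau^2))$, where $c_0=c_0(\theta)$ is large. Then $(U_0,Z_0)\sim N_2(\mu_0,c_0I)$, so $(U_0,Z_0,S)$ acts only as a randomization. The actual density of $(U_0,Z_0)$ in (i) or (ii) is at most a constant times this one. It thus suffices to prove the bounds for the randomized estimator, and we suppress the randomization in the notation.

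Define a curve $H(\gamma)\in(0,1)$ by
$$
\log H-H-\gamma^2=\log H_0-H_0-\gamma_0^2-1/p .
$$
It satisfies $H'(\gamma)=2(\beta-\gamma)$. It lies in the parameter space for $|\gamma|<\gamma_1$, where the endpoints are determined by $H+\gamma^2=1$:
$$
H(\pm\gamma_1)=H_1=H_0e^{2\mathcal I-1/p},\qquad\gamma_1^2=1-H_1 .
$$
As $p\to\infty$, $\gamma_1$ has a limit larger than $|\gamma_0|$, and $H_1$ has a limit smaller than one. Hence $\beta$ is bounded on the curve, and so is $E^{\rm s}_\gamma d^2\le4\{(\beta-\gamma)^2+H/(p-2)\}$.

Let $f_{H,\gamma}$ be the structural density of $(U,Z)$, and put
$$
g_\gamma=H(\gamma)^{-p/2}f_{H(\gamma),\gamma}=(2\pi)^{-p}\exp\left[-\tfrac12\{H(\gamma)\|U\|^2+\|Z-\gamma U\|^2\}\right].
$$
Then $\partial g_\gamma/\partial\gamma=-\|U\|^2(\beta-t)g_\gamma$. For $0<b<\gamma_1$, domination gives
$$
\int_{-b}^bH^{-p/2}E^{\rm s}_\gamma d^2\,{\rm d}\gamma
\le2\int_{-b}^bH^{-p/2}E^{\rm s}_\gamma[d(\beta-t)]\,{\rm d}\gamma
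=-2\left[H^{-p/2}E^{\rm s}_\gamma\frac d{\|U\|^2}\right]_{-b}^{b}.
$$
We have $E^{\rm s}_\gamma\|U\|^{-4}=H^2/\{(p-2)(p-4)\}$. Applying the Cauchy–Schwarz inequality and letting $b\uparrow\gamma_1$ yields
$$
\int_{-\gamma_1}^{\gamma_1}H^{-p/2}E^{\rm s}_\gamma d^2\,{\rm d}\gamma\le Cp^{-1}H_1^{-p/2}. \tag{3.1}
$$

Now $H(\gamma_0)\le H_0-c/p$, and $H'$ is bounded. So for a small constant $c_1$,
$$
H(\gamma)+(\gamma-\gamma_0)^2\le H_0\qquad\text{when }|\gamma-\gamma_0|\le c_1/p .
$$
Expand $\|Z-\gamma U\|^2$ about $\gamma_0$ and average over this interval. The linear term disappears, and Jensen's inequality gives the pointwise bound
$$
\int_{-\gamma_1}^{\gamma_1}g_\gamma\,{\rm d}\gamma\ge\frac{2c_1}{p}H_0^{-p/2}f_{H_0,\gamma_0}.
$$
Together with (3.1), this shows that $E^{\rm s}d^2\le C(H_0/H_1)^{p/2}\le Ce^{-p\mathcal I}$ at the given point, which is (i).

For (ii), average the functional density of $(U,Z)$ over $\|\xi\|=R$. The result is $e^{-R^2(1+\beta^2/\tau^2)/2}$ times a function that is nondecreasing in $R$. In the structural model, the event $p\psi\le\|\xi\|^2\le(p+1)\psi$ has probability at least $c/\sqrt p$. The average density at $R^2=p\psi$ is therefore at most $C\sqrt p\,f_{H_0,\gamma_0}$, and (ii) follows. ∎

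**Example 3.1.** If $\hat\beta$ depends on $(U,Z)$ only through $A$, then (ii) holds at every $\xi$ without averaging. This covers every dominating rule of the form $\{1+\phi(\|U\|^2/S)\}\hat\beta^{LS}$, the class studied by Tsukuma (2018). Each such rule converges to $\kappa\beta$, and by (2.3) its gain in MSE is exponentially small. □

## 4 Two or more regressors: attenuation can be removed

### 4.1 Preliminaries

For $a\in\mathbb R^k$, define a vector field $V_a$ on $\Theta$, in the coordinates $(\gamma,H,v,\Sigma)$, by
$$
V_a\gamma=va,\qquad V_aH=ay^\top+ya^\top,\qquad V_av=0,\qquad V_a\Sigma=0 .
$$
Write $V_i=V_{e_i}$, where $e_1,\dots,e_k$ is the standard basis. For an $\mathbb R^k$-valued function $f$, put
$$
\mathcal A_qf=\sum_{i=1}^kV_if_i-q\,\beta^\top\Sigma f .
$$
By (2.2), $V_a\log\det K=2a^\top\Sigma\beta$ and $V_a\operatorname{tr}(KA)=2a^\top A_{11}(\beta-t)$. The structural score along $V_a$ is thus $p\,a^\top\{\Sigma\beta-A_{11}(\beta-t)\}$. Consequently, if $E^{\rm s}f^*(T)=f(\theta)$ for all $\theta$, then
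$$
G^{\rm s}(-pA_{11}f^*)=\mathcal A_pf . \tag{4.1}
$$

We therefore look for an estimable $f$ with $\mathcal A_pf>0$. We begin on the *standardized* set $\Sigma=I$, $v=1$. There $P=I-H$, $0\prec P\prec I$ and $\beta^\top\gamma<1$. A map $\varphi(H,\gamma)$ is called *equivariant* if $\varphi(OHO^\top,O\gamma)=O\varphi(H,\gamma)$ for every orthogonal $O$.

The following lemma is the only place where $k\ge2$ is used. It is proved in the Appendix.

**Lemma 4.1.** *Let $k\ge2$. There are an integer $j\ge1$ and an equivariant map $\varphi^0_q$, whose components are real polynomials in $H$, $\gamma$, $q$ and $1/\det H$, such that $\mathcal A_q\varphi^0_q=(\det P)^j$ on the standardized set for every real $q$.*

This gain vanishes as $P$ becomes singular, that is, as identification is lost. An explicit extra term repairs this. Put
$$
Q=(I+kqP)^{-1},\qquad\Delta=\det(I+kqP),\qquad z=(3kq)^k\det P,
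$$
$$
\varphi_q=\Delta\left(Q-\frac1{2k}I\right)\gamma+2(3kq)^{kj}\varphi_q^0 .
$$

**Lemma 4.2.** *Uniformly over the standardized set and $q\ge4$,*
$$
\mathcal A_q\varphi_q\asymp(1+q\beta^\top\gamma)\Delta+z^j .
$$

**Proof.** We have $V_a\Delta=-2kq\Delta\,a^\top Qy$ and $V_aQ=kqQ(ay^\top+ya^\top)Q$. It follows that
$$
\mathcal A_q\varphi_q=\Delta\left(\operatorname{tr}Q-\tfrac12\right)+2z^j+\Delta\,\beta^\top\Gamma\gamma, \tag{4.2}
$$
where
$$
\Gamma=kqHQ\{(\operatorname{tr}Q+k^{-1})I-Q\}-qQ+\frac q{2k}I .
$$
The matrix $\Gamma$ commutes with $P$. Since $(\operatorname{tr}Q)I\succeq Q$ and $qPQ\preceq I/k$,
$$
\frac{q-2}{2k}I\preceq\frac q{2k}I-qPQ\preceq\Gamma\preceq(k^2+1)qI .
$$
Hence $\beta^\top\Gamma\gamma\asymp q\beta^\top\gamma$.

It remains to show that $\Delta(\operatorname{tr}Q-\frac12)+2z^j\asymp\Delta+z^j$. The upper bound is clear. If some eigenvalue of $kqP$ is at most $1/2$, then $\operatorname{tr}Q\ge2/3$, which gives the lower bound. Otherwise $1\le\Delta\le z\le z^j$, which gives it again. ∎

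### 4.2 A small improvement at every parameter value

Let $\tilde H=\Sigma^{1/2}H\Sigma^{1/2}$, $\tilde P=I-\tilde H$ and $\tilde\gamma=v^{-1/2}\Sigma^{1/2}\gamma$. Define a weight on $\mathcal C$ by
$$
\omega(\theta)=\frac{\det K}{(1+K_{22})^2\det(I+L)^2}=\det\tilde H\cdot\frac v{(1+v)^2}\cdot\frac{\det\Sigma}{\det(I+\Sigma)^2}.
$$
On $\Theta$ we have $0<\omega<1$ and $\|\tilde\gamma\|<1$. Moreover, $v$ and the eigenvalues of $\tilde H$ and $\Sigma$ lie in $[\omega,1/\omega]$. Therefore
$$
\Lambda(\theta)\le C\omega(\theta)^{-C}\qquad(\theta\in\Theta). \tag{4.3}
$$
With $\rho$ as in Lemma 2.1, we also have $\omega(T)\le\rho^C\omega(\theta)$ and $\Lambda(T)\le\rho\Lambda(\theta)$.

**Lemma 4.3.** *Let $k\ge2$. There are constants $a,s,c>0$ and, for all large $n$, a statistic $d_1(T)$ such that at every parameter value of the functional model*
$$
G(d_1)\ge c\,\omega(\theta)^s,\qquad E\|d_1\|^2\le n^a\omega(\theta)^s .
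$$

**Proof.** *Construction.* Extend $\varphi_q$ to $\Theta$ by $\bar\varphi_q=v^{-1/2}\Sigma^{-1/2}\varphi_q(\tilde H,\tilde\gamma)$. In the variables $(\tilde H,\tilde\gamma)$, the field $V_i$ is the standardized field with index $v^{1/2}\Sigma^{1/2}e_i$. Hence $\mathcal A_q\bar\varphi_q=(\mathcal A_q\varphi_q)(\tilde H,\tilde\gamma)$.

By the first fundamental theorem for the orthogonal group (Weyl (1939)), an equivariant polynomial map is a combination of the vectors $H^l\gamma$, with coefficients polynomial in the quantities $\operatorname{tr}H^i$ and $\gamma^\top H^i\gamma$. The square roots in $\bar\varphi_q$ therefore cancel. Thus $\bar\varphi_q$ is a fixed polynomial in $q$, $K$, $L$, $1/K_{22}$, $1/\det K$ and $1/\det L$.

For a positive integer $s$, put $q=p-2s$ and $f=\omega^s\bar\varphi_q$. Regard $f$ as a function of $J=\theta^{-1}$. By (2.4),
$$
\|f(J[F])\|\le Cn^{a_0}\omega^s\Lambda^{a_0}(1+\|F\|)^C\qquad(\theta\in\mathcal C),
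$$
where $a_0$ does not depend on $s$. Lemma 2.2 gives a real unbiased estimator $f^*(T)$ of $f$. Set $d_1=-pA_{11}f^*(T)$.

Then $\|d_1\|\le Cn^{a_0+1}\omega(T)^s\Lambda(T)^{a_0+1}$, and Lemma 2.1 gives
$$
E\|d_1\|^2\le Cn^{2a_0+2}\omega(\theta)^{2s}\Lambda(\theta)^{2a_0+2}.
$$
By (4.3), the second assertion holds with $a=2a_0+3$ once $s$ is fixed large enough.

*Structural gain.* Since $V_i\log\omega=2(\Sigma\beta)_i$, identity (4.1) and Lemma 4.2 give
$$
g:=G^{\rm s}(d_1)=\omega^s\mathcal A_q\bar\varphi_q\ge c\,\omega^s .
$$

*Functional gain.* Fix $\beta,\Sigma,\tau^2$ and regard $g$ as a function of $\Psi^{-1}$. We claim that, uniformly in all parameters and in large $n$,
$$
\left|\frac{g(\Psi^{-1}[F])}{g(\Psi^{-1})}-1\right|\le C\|F\|(1+\|F\|)^C . \tag{4.4}
$$
Bounds of this form are preserved under products. Write $g=(\omega^s/v)\cdot R$, where $R=v\,\mathcal A_q\bar\varphi_q$, and treat the two factors in turn.

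Put $N=\Sigma^{1/2}\Psi^{-1}\Sigma^{1/2}$ and $b=\Sigma^{1/2}\beta$. Then $\tilde P=(I+N)^{-1}$, and
$$
\det\tilde H=\frac{\det N}{\det(I+N)},\qquad v=\tau^2+b^\top\tilde Pb=\tau^2\,\frac{\det(I+N+bb^\top/\tau^2)}{\det(I+N)} .
$$
The same formula with $1+\tau^2$ in place of $\tau^2$ gives $1+v$. So $\omega^s/v$ is a constant times a product of fixed integer powers of determinants $\det(N+J')$ with $J'\succeq0$. By (2.4) it satisfies a bound of the form (4.4).

In (4.2), both $\Delta Q$ and $\Delta\Gamma$ are polynomial in $P$. Indeed, $\Delta Q$ is the adjugate of $I+kqP$, and $\Delta Q\{(\operatorname{tr}Q)I-Q\}$ is the derivative of the adjugate in the direction $I$. Hence $R$ is a polynomial of bounded degree in $\tilde P$. By Lemma 4.2, for $0\prec\tilde P\prec I$,
$$
R(\tilde P)\asymp(\tau^2+qb^\top\tilde Pb)\det(I+kq\tilde P)+(\tau^2+b^\top\tilde Pb)\{(3kq)^k\det\tilde P\}^j .
$$
The right side is nondecreasing in $\tilde P$ in the Loewner order. The polynomial
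$$
X\mapsto R(\tilde P^{1/2}X\tilde P^{1/2})/R(\tilde P)
$$
is thus bounded by a constant on $0\prec X\preceq I$. Its degree is bounded, so its coefficients are bounded as well. By (2.4), replacing $\Psi^{-1}$ with $\Psi^{-1}[F]$ corresponds to $X=(I+iF')^{-1}$, and then $\|X-I\|\le\min\{1,\|F\|\}$. This proves (4.4).

For fixed $n$, the function $g$ is bounded on real $\Psi$. So (4.4) allows us to apply Lemma 2.2 to $g$ and the Wishart matrix $\xi^\top\xi/p$. By completeness and continuity, $G(d_1)=g^*(\xi^\top\xi/p)$. Lemma 2.2(i) and (4.4) now give $G(d_1)=\{1+O(n^{-1/2})\}g$ uniformly, which proves the first assertion. ∎

### 4.3 A gradual correction of attenuation

**Lemma 4.4.** *Let $k\ge1$, let $\mathcal K\subset\Theta$ be compact, and let $a,s>0$. There are uniformly bounded statistics $d_0(T)$ with the following properties for large $n$.*

(i) *At every parameter value, $\frac32E\|d_0\|^2-2G(d_0)\le Cn^{-a}\omega(\theta)^s$.*

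(ii) *When $T$ lies in a fixed neighborhood of $\mathcal K$,*
$$
\|t+d_0-\hat\beta^{MM}\|\le C/n+C\|t\|\min\{1,\ n^Ce^{-cn\|t\|^2}\}.
$$

**Proof.** For smooth $f$ with compact support in $\mathcal C$, integration by parts gives the Wishart identity (cf. Haff (1979))
$$
K_{il}\,E^{\rm s}f=E^{\rm s}\left[\left(1-\frac{k+2}p\right)(A^{-1})_{il}\,f+\frac{1+\delta_{il}}p\frac{\partial f}{\partial A_{il}}\right],
$$
where $i,l$ index matrix entries and $\delta_{il}$ is the Kronecker delta. A similar identity holds for $L$ and $B$. By iteration, each polynomial $g(K,L)$ yields a differential operator $\hat g$ with $g\,E^{\rm s}f=E^{\rm s}[\hat gf]$. On compact sets,
$$
\hat gf=g(A^{-1},B^{-1})f+O\Big(n^{-1}|f|+\sum_{1\le|\iota|\le\deg g}n^{-|\iota|}|\partial^\iota f|\Big). \tag{4.5}
$$

Choose $\chi\in C_c^\infty(\Theta)$ with $0\le\chi\le1$ and $\chi=1$ near $\mathcal K$. Let $\ell(x)=1/(1+e^{-x})$. Every derivative of $\ell$ is $O(\ell(1-\ell))$. Fix an integer $h\ge\max\{2a,k+1\}$. For $\epsilon\in(0,1]$, to be chosen below, put
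$$
\zeta(T)=\chi(T)^h\,\ell(\epsilon n\|t\|^2-h\log n).
$$
When functions of $\theta$ are evaluated at $\theta=T$, we have $\gamma(T)=t$, $\beta(T)=\hat\beta^{MM}$ and $\hat y:=y(T)=\hat\beta^{MM}-t$. On the support of $\chi$, $\|\hat y\|\asymp\|t\|$.

With $D=K_{22}\det L$, the entries of $DP$ and $D\gamma$ are polynomials of degree at most $k+1$ in $(K,L)$. Define
$$
u=\zeta\cdot\{(DP^\top)^{-1}y\}(T),\qquad d_0=\widehat{DP^\top}\,u,\qquad e_0=\widehat{D\gamma^\top}\,u .
$$
Since $P\beta=\gamma$, we have $\beta^\top E^{\rm s}d_0=E^{\rm s}e_0$. By completeness the same holds for $E$. The left side of (i) is therefore the expectation of
$$
\Upsilon=\tfrac32\|d_0\|^2-2(e_0-t^\top d_0),
$$
which vanishes outside the support of $\chi$.

Suppose first that $\chi\ge n^{-1/2}$ and $\epsilon\|t\|\ge n^{-1/2}$. Then $1/(n\chi)\le\epsilon\|t\|$, and the chain rule gives $n^{-|\iota|}|\partial^\iota\zeta|\le C\epsilon\|t\|\zeta$ for $1\le|\iota|\le k+1$. The other factor of $u$ is $O(\|t\|)$ and has bounded derivatives. Also $1/n\le\epsilon^2\|t\|^2$. Hence (4.5) gives
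$$
d_0=\zeta\hat y+O(\epsilon\zeta\|t\|^2),\qquad e_0=\zeta\,\hat y^\top\hat\beta^{MM}+O(\epsilon\zeta\|t\|^2),
$$
with constants independent of $\epsilon$. Since $\zeta\le1$,
$$
\Upsilon\le\zeta\left(-\tfrac12\|\hat y\|^2+C\epsilon\|t\|^2\right).
$$
Fix $\epsilon$ so small that the right side is nonpositive.

In the remaining region, either $\chi<n^{-1/2}$ or the logistic factor is at most $e^{1/\epsilon}n^{-h}$. In both cases (4.5) gives $\|d_0\|+|e_0|\le Cn^{-h/2}$. Thus, for every $T$,
$$
\Upsilon\le Cn^{-a}1\{T\in\operatorname{supp}\chi\}\le Cn^{-a}\omega(T)^s ,
$$
and Lemma 2.1 gives (i).

Where $\chi\equiv1$, formula (4.5) gives $d_0=\hat y+O(n^{-1}+(1-\zeta)\|t\|)$. There we also have $1-\zeta\le\min\{1,n^he^{-\epsilon n\|t\|^2}\}$. This proves (ii). ∎

### 4.4 Main results

In this subsection, a supremum over $\theta\in\mathcal K$ runs over all $(\beta,\xi,\Sigma,\tau^2,\mu)$ for which $\theta\in\mathcal K$.

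**Theorem 4.1.** *Let $k\ge2$ and let $\mathcal K\subset\Theta$ be compact. For all $n\ge n_0(\mathcal K)$ there is an estimator $\hat\beta^{D}(T)$ with the following properties.*

(i) *${\rm MSE}(\hat\beta^D)<{\rm MSE}(\hat\beta^{LS})$ at every parameter value of model (2.1), inside or outside $\mathcal K$.*

(ii) *$\sup_{\theta\in\mathcal K}{\rm MSE}(\hat\beta^D)\le C(\log n)/n$.*

(iii) *$\hat\beta^D-\hat\beta^{MM}=O_P(1/n)$, uniformly on compact subsets of $\mathcal K\cap\{\beta\ne0\}$.*

**Proof.** Take $d_1,a,s$ from Lemma 4.3. Take $d_0$ from Lemma 4.4, with $a+3$ in place of $a$. Define
$$
\hat\beta^D=t+d_0+n^{-a-2}d_1 .
$$
By (2.3) and the inequality $\|x+x'\|^2\le\frac32\|x\|^2+3\|x'\|^2$,
$$
{\rm MSE}(\hat\beta^D)-{\rm MSE}(t)\le\omega(\theta)^s\left(Cn^{-a-3}+3n^{-a-4}-2cn^{-a-2}\right).
$$
The factor in parentheses does not involve the parameters and is negative for large $n$. This proves (i).

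The last term of $\hat\beta^D$ has second moment at most $n^{-4}$. Uniformly for $\theta\in\mathcal K$, we have $E\|T-\theta\|^2=O(1/n)$, and $T$ lies in any fixed small ball about $\theta$ except with exponentially small probability. The exceptional event contributes negligibly to the MSE, because $d_0$ is bounded and $t$ has bounded fourth moments.

On that ball, $\|\hat\beta^{MM}-\beta\|\le C\|T-\theta\|$. The bound in Lemma 4.4(ii) is always $O(\{(\log n)/n\}^{1/2})$, and it is $O(1/n)$ when $\|t\|$ is bounded away from zero. This gives (ii) and (iii). ∎

The logarithm cannot be removed. It is a penalty of the kind found by Brown and Low (1996) for superefficient estimators.

**Theorem 4.2.** *Let $k\ge1$, and let the compact set $\mathcal K\subset\Theta$ have an interior point with $\beta=0$. For all large $n$, every $\hat\beta\in\mathcal D_n$ satisfies $\sup_{\theta\in\mathcal K}{\rm MSE}(\hat\beta)\ge c(\log n)/n$.*

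**Proof.** Project $\hat\beta$ onto a ball containing all slopes in $\mathcal K$. This makes it bounded and does not increase its risk on $\mathcal K$.

Fix $H,v,\Sigma$ at their values at the interior point, and make $(U_0,Z_0)$ ancillary as in the proof of Theorem 3.1. Let the rows of $U$ be independent $N_k(0,\Omega_{11})$, let $Z\mid U\sim N_p(U\gamma,vI)$, and let $\beta=P^{-1}\gamma$. Use the prior
$$
\gamma\sim N_k\big(0,(v/p)\Pi^{-1}\big),\qquad\Pi=\Omega_{11}\Psi^{-1}\Omega_{11}-\Omega_{11}\succ0 ,
$$
and write $E^\pi$ for the joint expectation. Apart from an event of probability $O(e^{-cn})$, this is a mixture of functional models with $\theta\in\mathcal K$. Hence
$$
E^\pi\|\hat\beta-\beta\|^2\le E^\pi\|t-\beta\|^2+O(e^{-cn}). \tag{4.6}
$$

The posterior mean of $\beta$ is $\hat\beta_\pi=P^{-1}(A_{11}+\Pi)^{-1}A_{11}t$. The matrix multiplying $t$ is a Lipschitz function of $A_{11}$, and it equals $I$ at $A_{11}=\Omega_{11}$. Since $E^\pi\|t\|^4=O(n^{-2})$, we obtain $E^\pi\|\hat\beta_\pi-t\|^2=O(n^{-2})$. Subtracting the Bayes risk from both sides of (4.6) gives $E^\pi\|\hat\beta-\hat\beta_\pi\|^2=O(n^{-2})$. Therefore $E^\pi\|\hat\beta-t\|^2=O(n^{-2})$.

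For a small constant $c_1$, the event $\mathcal E=\{\|\gamma\|^2\ge c_1(\log n)/n\}$ has probability at least $n^{-1/2}$. Thus $E^\pi[\|\hat\beta-t\|^2\mid\mathcal E]=O(n^{-3/2})$. On the other hand, $E^\pi[t\mid\gamma]=\gamma$, so
$$
E^\pi[\|t-\beta\|^2\mid\gamma]\ge\|\beta-\gamma\|^2\ge c\|\gamma\|^2 .
$$
It follows that $E^\pi[\|\hat\beta-\beta\|^2\mid\mathcal E]\ge c(\log n)/n$. Discarding the exponentially rare event completes the proof. ∎

**Theorem 4.3.** *A consistent sequence $\hat\beta_n\in\mathcal D_n$ exists if and only if $k\ge2$. For $k\ge2$ it can be chosen so that, for all large $n$, it has strictly smaller MSE than $\hat\beta^{LS}$ at every parameter value, and so that $\sqrt n(\hat\beta_n-\hat\beta^{MM})\to0$ in probability, locally uniformly on $\Theta\cap\{\beta\ne0\}$.*

*Moreover, for $\mathcal K$ as in Theorem 4.2 and large $n$,*
$$
\inf_{\hat\beta\in\mathcal D_n}\ \sup_{\theta\in\mathcal K}{\rm MSE}(\hat\beta)\asymp
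\begin{cases}1&\text{if }k=1,\\ (\log n)/n&\text{if }k\ge2.\end{cases}
$$

**Proof.** Let $k=1$ and $\beta\ne0$. The bound in Theorem 3.1(i) is summable in $n$. Hence, for almost every normal sequence $x_1,x_2,\dots$, the estimator $\hat\beta_n$ has the same limit $\kappa\beta\ne\beta$ as LS. Theorem 3.1(ii), applied at a point of $\mathcal K$ with $\beta\ne0$, gives the lower bound in the display. LS itself gives the upper bound.

Let $k\ge2$. The display follows from Theorems 4.1 and 4.2. Choose increasing compact sets $\mathcal K_l$ whose interiors cover $\Theta$. By Theorem 4.1, there are $n_1<n_2<\cdots$ such that for $n\ge n_l$ the estimator built for $\mathcal K_l$ has three properties:

- it dominates LS strictly everywhere;
- its MSE is at most $1/l$ on $\mathcal K_l$;
- $\Pr(\sqrt n\|\hat\beta^D-\hat\beta^{MM}\|>1/l)\le1/l$ on $\mathcal K_l\cap\{\|\beta\|\ge1/l\}$.

Use this estimator for $n_l\le n<n_{l+1}$, and use LS for $n<n_1$. ∎

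## 5 Remarks

(i) The domination in Theorem 4.1 holds for every configuration of latent vectors; singular $\xi^\top\xi$ is covered by continuity. By conditioning, it holds in every structural model, whatever the latent distribution. In the normal structural model $\hat\beta^{MM}$ is asymptotically efficient, so the estimator of Theorem 4.3 is efficient there at each $\beta\ne0$.

(ii) Theorem 3.1 keeps $\sigma^2$ fixed, so it also holds when the measurement error variance is known. Its proof does need $\tau^2$ to be unknown. For estimators that are not rotation invariant, part (ii) allows an exponentially small set of exceptional directions of $\xi$. We do not claim that the exponent $\mathcal I(\theta)$ is optimal.

(iii) The dichotomy concerns exact domination. Lemma 4.4 holds for $k=1$ as well, so consistency becomes possible there if an excess MSE of $n^{-a}$ is tolerated, for any fixed $a$.

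(iv) The estimator $\hat\beta^D$ settles a question of existence and is not proposed for routine use. The map $\varphi_q^0$ is obtained from the Nullstellensatz, and we give no numerical value for $n_0$. A simple estimator with the same properties at moderate $n$ remains to be found.

## Appendix

## A Proof of Lemma 4.1

### A.1 A rank condition

We complexify the standardized set. Let $\mathcal U$ be the set of pairs $(H,\gamma)$ with $H$ complex symmetric, $\gamma\in\mathbb C^k$ and $\det H\det P\ne0$, where $P=I-H$. It has dimension $D=k+k(k+1)/2$, and its coordinate ring is
$$
\mathcal O=\mathbb C[H,\gamma,1/(\det H\det P)].
$$
Transposes and orthogonality involve no conjugation. The following notation is local to this appendix:
$$
M=P^{-1},\qquad N=M-I,\qquad\beta=M\gamma,\qquad y=N\gamma,
$$
$$
\eta=\operatorname{tr}H+\gamma^\top\gamma,\qquad u=1-\gamma^\top\beta,\qquad\nu=u+\beta^\top\beta=1+\beta^\top H\beta .
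$$
From $V_a\gamma=a$ and $V_aH=ay^\top+ya^\top$ we obtain
$$
\begin{aligned}
&V_a\log\det H=V_a\eta=2a^\top\beta,&&V_a\log\det M=2a^\top N\beta,\\
&V_aN=Ma(N\beta)^\top+N\beta(Ma)^\top,&&V_a\beta=\nu Ma+(a^\top\beta)N\beta,\\
&V_au=-2\nu\,a^\top\beta,&&V_a\nu=2\nu\,a^\top N\beta+2(\beta^\top N\beta)\,a^\top\beta .
\end{aligned}\tag{A.1}
$$
In particular, $\Phi=\log\det H-\eta$ is a local first integral of all the $V_a$. Its differential never vanishes on $\mathcal U$, because $H^{-1}-I\ne0$.

The divergence of $V_a$ is the trace of the map $X\mapsto a\beta^\top XM+MX\beta a^\top$ on symmetric matrices. Hence
$$
\operatorname{div}V_a=(\operatorname{tr}M)\,a^\top\beta+a^\top M\beta . \tag{A.2}
$$

Lift each vector field $Y$ to $\mathcal U\times\mathbb C$ by $\tilde Y=Y+(\operatorname{div}Y)\partial_z$, where $z$ is the new coordinate. This lifting preserves Lie brackets. The *rank* at a point of $\mathcal U$ is the dimension of the space spanned there by the $\tilde V_a$ and their iterated brackets. All these fields annihilate $\Phi$, so the rank is at most $D$. We shall show that it always equals $D$.

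Call a path *horizontal* if its velocity has the form $V_{a(s)}$. The rank is constant along horizontal paths, by the following standard argument (cf. Nagano (1966)). Form the matrix whose columns are the lifted brackets. Applying $V_a$ to a column $\tilde Y$ gives $[\tilde V_a,\tilde Y]$ plus the Jacobian matrix of $\tilde V_a$ times $\tilde Y$. So the ideal of $\mathcal O$ generated by the minors of a given order is stable under each $V_a$. Along a horizontal path, a finite set of generators therefore solves a homogeneous linear differential equation, and it vanishes either everywhere or nowhere.

The rank is also invariant under the action of the complex orthogonal group on $(H,\gamma)$.

### A.2 The rank at one point

**Lemma A.1.** *Let $k\ge2$. The rank is $D$ when $\gamma=0$ and $H$ is diagonal with distinct entries in $(0,1)$.*

**Proof.** First let $k=2$, so that $D=5$. Replace $z$ by $z-\frac12\log\det M-\log\det H$. By (A.1) and (A.2), we then have $\tilde V_az=(\operatorname{tr}M-1)a^\top\beta$.

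Put $\delta=\det H=1-\operatorname{tr}P+\det P$. The Cayley–Hamilton theorem gives
$$
\gamma^\top\gamma=(1-u)\operatorname{tr}P-(\nu-u)\det P .
$$
It follows that $\nu\det P=2-\eta-u(1-\delta)$, and hence
$$
\operatorname{tr}M-1=\frac{1-\delta}{\det P}=\frac\nu{\lambda-u},\qquad\text{where }\lambda=\frac{2-\eta}{1-\delta}.
$$
Since $\delta=e^{\Phi+\eta}$, the quantity $\lambda$ is a function of $(\Phi,\eta)$, and
$$
\frac{\partial\lambda}{\partial\eta}=\frac{\delta(3-\eta)-1}{(1-\delta)^2}.
$$
At the given point, with $H=\operatorname{diag}(h_1,h_2)$, the arithmetic–geometric mean inequality gives $\delta(3-\eta)=h_1h_2(3-h_1-h_2)<1$. So $\partial\lambda/\partial\eta\ne0$ nearby.

Let $\mathcal R$ be the generator of rotations of $(H,\gamma)$, with $\mathcal Rz=0$. At the given point, both $\mathcal R$ and $[\tilde V_1,\tilde V_2]$ are nonzero multiples of $\partial/\partial H_{12}$. Each $[\tilde V_a,\mathcal R]$ is again of the form $\tilde V_b$. The constancy argument of Section A.1 therefore applies with $\mathcal R$ appended as a column. Hence $\mathcal R$ stays in the span of the lifted brackets along every horizontal path from the given point.

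Follow $V_{e_1+e_2}$ for a short time. At the new point $\mathcal R\ne0$, $\nu\ne0$, and the vectors $\beta$ and $N\beta$ are linearly independent. By (A.1), near this point there are two combinations of $\tilde V_1,\tilde V_2$, with variable coefficients, whose derivatives of $(\eta,\nu)$ are $(0,1)$ and $(1,0)$. Under the map $\pi=(\Phi,\eta,u,\nu,z)$ they correspond to
$$
\partial_\nu\quad\text{and}\quad\partial_\eta+\nu Y_0,\qquad\text{where }Y_0=-\partial_u+\frac1{2(\lambda-u)}\partial_z .
$$
Their bracket is $Y_0$, and
$$
[\partial_\eta+\nu Y_0,\;Y_0]=-\frac{\partial\lambda/\partial\eta}{2(\lambda-u)^2}\,\partial_z\ne0 .
$$
So the span of the lifted brackets has a four-dimensional image under $d\pi$. The span also contains $\mathcal R$, a nonzero vector in the kernel of $d\pi$. The rank is therefore five at the new point, and hence at the given point.

For general $k$, fix a pair of indices $i,l$. The fields $V_i,V_l$ are tangent to the submanifold through the given point on which only $\gamma_i,\gamma_l$ and the corresponding $2\times2$ block of $H$ vary. On it they coincide with the fields for $k=2$. Their divergences differ from those for $k=2$ by a constant multiple of $a^\top\beta$, which is absorbed by adding a multiple of $\log\det H$ to $z$. The lifted brackets thus span all directions in $\ker d\Phi$ that involve only these five variables and $z$. Taken over all pairs, these directions span $\ker d\Phi$, which has dimension $D$. ∎

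### A.3 The rank at every point

**Lemma A.2.** *If $k\ge2$, the rank is $D$ throughout $\mathcal U$.*

**Proof.** Let $\mathcal Z$ be the set where the rank is below $D$. It is Zariski closed in $\mathcal U$, and it is invariant under horizontal paths and orthogonal transformations. Suppose it is nonempty. We shall move inside $\mathcal Z$ to a point covered by Lemma A.1.

*Step 1: a nondegenerate point.* Since $V_a\gamma=a$, the set $\mathcal Z'=\mathcal Z\cap\{\gamma\ne0\}$ is nonempty. If a function vanishes on $\mathcal Z'$, so do its derivatives along the $V_a$.

Suppose $\nu$ vanishes on $\mathcal Z'$, and put $m_l=\beta^\top N^l\beta$. By (A.1), $m_1=0$ on $\mathcal Z'$. If $m_1=\dots=m_l=0$ on $\mathcal Z'$, then (A.1) gives $V_am_l=2m_{l+1}a^\top\beta$ there, so $m_{l+1}=0$. Now $H=N(I+N)^{-1}$ is a polynomial in $N$ without constant term. Hence $\nu=1+\beta^\top H\beta=1$ on $\mathcal Z'$, a contradiction.

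So $\nu\ne0$ at some point of $\mathcal Z'$. By (A.1), $u$ is nonconstant along some short horizontal path from that point. On this path we can choose a point such that
$$
\nu\ne0,\qquad u\notin\{0,1\},\qquad(\det H,\eta)\ne(u^{k-1},\,1+(k-1)u). \tag{A.3}
$$
The last condition can be met because $\Phi$ is constant along the path, while $(k-1)(\log u-u)$ is not.

*Step 2: spectral coordinates.* Keep this value of $u$ fixed, and choose $\tau$ with $\tau^2=u$. Put
$$
\mathsf E=\begin{pmatrix}P-\gamma\gamma^\top&\tau\gamma\\\tau\gamma^\top&1-u\end{pmatrix},\qquad w=\begin{pmatrix}\beta\\-\tau\end{pmatrix}.
$$
Then $\mathsf Ew=0$ and $w^\top w=\nu\ne0$. The rank of $\mathsf E$ is $k$, since $\det(P-\gamma\gamma^\top)=u\det P$. Moreover,
$$
\det(I-\mathsf E)=u\det H,\qquad\operatorname{tr}(I-\mathsf E)=\eta+u . \tag{A.4}
$$
We can thus write $\mathsf E=O^\top\operatorname{diag}(F,0)\,O$, with $O$ complex orthogonal, $F$ symmetric, and $F$ and $I-F$ invertible. The last column $(x,x_0)$ of $O$ satisfies
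$$
x^\top Fx=1-u,\qquad x_0^2=1-x^\top x\ne0 . \tag{A.5}
$$

Conversely, any such $F$ and any $x$ satisfying (A.5) determine a point of $\mathcal U$, uniquely up to an orthogonal transformation. To see this, complete $(x,x_0)$ to a matrix $O$ and read off $\gamma$ and $P$ from $\mathsf E$. The null vector of $\mathsf E$ has a nonzero last coordinate. Scaling it to $(\beta,-\tau)$ gives $\gamma^\top\beta=1-u$ and $P\beta=\gamma$. If $Pb=0$, then $\mathsf E(b,0)=0$, so $b=0$. Finally, $\det H\ne0$ by (A.4).

*Step 3: moving $x$.* Let $x(s)$ be a smooth path satisfying (A.5), with $F$ fixed. Put $b=\dot x/x_0$ and solve
$$
\dot O=\begin{pmatrix}0&b\\-b^\top&0\end{pmatrix}O .
$$
The last column of $O$ remains $(x,x_0)$. Also $\dot{\mathsf E}=gw_0^\top+w_0g^\top$, where $g=O^\top(Fb,0)$ and $w_0=O^\top(0,1)$ is proportional to $w$.

The last coordinate of $g$ is $x^\top F\dot x/x_0=0$. Hence, for some $a\in\mathbb C^k$,
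$$
\dot{\mathsf E}=-\begin{pmatrix}a\\0\end{pmatrix}w^\top-w\begin{pmatrix}a\\0\end{pmatrix}^{\!\top}.
$$
Comparing blocks gives $\dot\gamma=a$ and $\dot H=ay^\top+ya^\top$. So the path is horizontal.

For $k\ge2$, the set (A.5) is a smooth irreducible quadric with a proper subvariety removed. It is therefore path connected. Every $x$ in it thus gives a point of $\mathcal Z$.

*Step 4: diagonalizing $F$.* We use the fact that similar complex symmetric matrices are orthogonally similar (Gantmacher (1959, Chapter XI)). Let $F=F_s+F_n$ be the Jordan decomposition. Both parts are polynomials in $F$, and so are symmetric. For $\epsilon\ne0$, the matrix $F_s+\epsilon F_n$ is similar to $F$, so the conclusion of Step 3 holds for it.

The conclusion passes to $F_s$ as $\epsilon\to0$. Indeed, $\mathcal Z$ is closed, and any $x$ satisfying (A.5) for $F_s$ is a limit of rescalings of $x$ that satisfy (A.5) for $F_s+\epsilon F_n$. We may therefore assume that $F=\operatorname{diag}(f_1,\dots,f_k)$.

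By (A.3) and (A.4), the $f_i$ are not all equal to $1-u$. Say $f_1\ne1-u$. Then $x=\{(1-u)/f_1\}^{1/2}e_1$ satisfies (A.5). Taking $O$ to be a plane rotation, we obtain a point of $\mathcal Z$ with $H=\operatorname{diag}(h_1,\dots,h_k)$ and $\gamma=\gamma_1e_1$.

*Step 5: conclusion.* The integral curve of $V_1$ from this point changes only $(h_1,\gamma_1)$, and it keeps $\log h_1-h_1-\gamma_1^2$ constant. Since the logarithm is not an algebraic function, this arc is Zariski dense in the $(h_1,\gamma_1)$ plane. We can thus set $\gamma_1=0$ and give $h_1$ any value in $(0,1)$ without leaving $\mathcal Z$. Repeating the argument with $V_2,\dots,V_k$ contradicts Lemma A.1. ∎

### A.4 Completion of the proof

Let $\mathcal J$ be the right ideal generated by $V_1,\dots,V_k$ in the ring of differential operators with coefficients in $\mathcal O$. It contains all iterated brackets of the $V_i$.

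Fix a point of $\mathcal U$. By Lemma A.2, there are brackets $Y_1,\dots,Y_D$ whose lifts are linearly independent there. The square matrix with columns $Y_l$ is singular everywhere, because $Y_l\Phi=0$. At the chosen point it has rank $D-1$. So some column $(f_1,\dots,f_D)$ of its adjugate is nonzero there, and $\sum_lf_lY_l=0$ identically. As operators,
$$
\sum_lY_l\circ f_l=\sum_lY_l(f_l)=-\sum_lf_l\operatorname{div}Y_l .
$$
This is multiplication by an element of $\mathcal J\cap\mathcal O$. That element is nonzero at the chosen point, by the independence of the lifts.

The ideal $\mathcal J\cap\mathcal O$ therefore has no common zero in $\mathcal U$. By Hilbert's Nullstellensatz it contains $1$. In other words, there are differential operators $\mathcal L_1,\dots,\mathcal L_k$ with coefficients in $\mathcal O$ such that
$$
\sum_{i=1}^kV_i\circ\mathcal L_i=1 .
$$
Define
$$
\varphi_i=(\det H)^{q/2}\,\mathcal L_i\{(\det H)^{-q/2}(\det P)^j\}.
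$$
For a sufficiently large integer $j$, these functions are polynomials in $H$, $\gamma$, $q$ and $1/\det H$. Since $V_i\log\det H=2\beta_i$,
$$
\mathcal A_q\varphi=(\det H)^{q/2}\sum_iV_i\{(\det H)^{-q/2}\varphi_i\}=(\det P)^j .
$$
This identity is preserved when we take real parts of the coefficients. It is also preserved when we average $O^\top\varphi(OHO^\top,O\gamma)$ over the real orthogonal group. The resulting map is the required $\varphi_q^0$. ∎
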